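# Precision Factor Approximation of Positively Correlated Gaussian Models: Sharp Lower Bounds and Sphere Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

Precision factor analysis writes a $d\times d$ precision matrix as a positive semidefinite matrix of rank at most $q$ plus a positive diagonal matrix. Its computational appeal rests on taking $q\ll d$. We determine how small $q$ can be when the true correlations are nonnegative, possibly after changing the signs of some variables. One can always save $k$ factors, that is, take $q=d-k$, by choosing $k$ weakly correlated variables and treating them as independent. We prove that this device is optimal in relative spectral error at most $0.1$, up to absolute constants in the error and in the number of factors saved. The constants do not depend on the dimension or the condition number.

For fields on an $m$-dimensional lattice with positive, exponentially decaying correlations, the leading constant is exact. If $\epsilon\to0$ and $\log(1/\epsilon)=o(d^{1/m})$, the least number of factors giving error $\epsilon$ is
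$$
q=d-\{\gamma+o(1)\}\,\frac{d}{\log^m(1/\epsilon)},
$$
where $\gamma$ is the optimal packing constant of the norm that governs the decay. The same constant determines the best Kullback–Leibler approximation of these fields. A prior that saves a fixed proportion more factors cannot have posterior contraction rate $\epsilon$. An example shows that the sign condition cannot be dropped.

**Key Words:** Determinantal sampling, Factor models, Gaussian graphical models, Lower bounds, Posterior concentration, Precision matrix estimation, Sphere packing

## 1 Introduction

For a Gaussian vector $y\sim\mathrm N_d(0,\Omega_0^{-1})$, the nonzero entries of the precision matrix $\Omega_0$ define the conditional dependence graph. Chandra, Müller and Sarkar (2021) proposed to learn it through the low-rank and diagonal (LRD) model
$$
\Omega=\Lambda\Lambda^{\mathrm T}+\Delta,\qquad \Lambda\in\mathbb R^{d\times q},\quad \Delta=\operatorname{diag}(\delta_1^2,\dots,\delta_d^2)\succ0. \tag{1}
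$$
They argue that an exact representation needs no more factors than the graph has edges, and that $q\ll d$ usually gives a good approximation. Their contraction theorem assumes that the truth itself has the form (1), with $o(n)$ factors for sample size $n$. How many factors a given sparse truth needs, to a given accuracy, is left open.

We answer this question for positively correlated models. These include attractive models, whose partial correlations are all nonnegative (Lauritzen et al., 2019). Up to sign changes, they also include every tree. Such structures arise where the method is used: Dunson (2026) fits a dynamic version of (1) and reports a chain of positive partial correlations among interest rates.

**Existing Results on the Number of Factors:** Exact representation is classical. Theorems of Reiersøl and Shapiro, surveyed by Ning et al. (2015), identify sign patterns that force $d-1$ factors. In particular, the Perron–Frobenius theorem forces $q=d-1$ for a connected attractive model. The literature on minimum semidefinite rank gives exact bounds for other graphs (Fallat and Hogben, 2011). These statements give no error bound when fewer factors are used.

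For approximation, the case $\Delta=\delta^2I$ is solved by an eigendecomposition (Williams and Agakov, 2002). We will see that a free diagonal can be exponentially better, so that solution is no guide to (1). With a free diagonal, one can use the fact that every off-diagonal block of (1) has rank at most $q$; see, e.g., Chen et al. (2026). This constraint is empty once $q\ge d/2$.

The problem amounts to counting eigenvalues near the top of the spectrum of a nonnegative matrix, uniformly over its diagonal rescalings. The closest tools we know are higher-order Cheeger inequalities (Lee et al., 2014) and bounds on exact and approximate second eigenvalue multiplicity (Jiang et al., 2021; Balla and Bucić, 2024). The former have losses that grow with the number of eigenvalues, which here is nearly proportional to $d$. The latter involve the maximum degree and do not identify the constant that we seek.

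**Our Proposed Approach:** Given any fit with $d-k$ factors, we sample $k$ variables from a determinantal distribution built from that fit. When the true correlations are nonnegative, the expected total correlation in the sample is bounded by the error of the fit. An accurate fit therefore certifies that $k$ nearly independent variables exist. On a lattice, most of these variables must be far apart, and so they form a packing.

Determinantal sampling is an established device for subset selection (Lyons, 2003; Deshpande et al., 2006). Comparing a spectral embedding with its pointwise length is a standard Perron–Frobenius argument. Their combination in Lemma 2 is, to our knowledge, new.

**Our Key Contributions:** For nonnegatively correlated models, we give (a) a dimension-free characterization of the number of factors that can be saved. For lattice fields with positive, exponentially decaying correlations, we obtain (b) the exact exponent of the best spectral and Kullback–Leibler approximations, and (c) a sharp threshold on $q$ for estimation within the model at a given rate. For attractive conditional autoregressions, we show (d) that the common diagonal used in the theory of Chandra et al. (2021) is exponentially worse than a diagonal with two values.

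**Outline of the Article:** Section 2 states the results. Section 3 works through examples, and Section 4 discusses their scope. All proofs are in the supplementary materials, which follow the references.

## 2 Approximation by Precision Factor Models

**Preliminaries and Notation:** Let $\Omega_0$ be positive definite, let $\Sigma=\Omega_0^{-1}$, and let $R$ be the correlation matrix of $\Sigma$. Write $\mathcal P_q$ for the set of matrices (1), where $0\le q\le d-1$. Throughout,
$$
k=d-q
$$
is the number of factors saved. We measure error by the metric
$$
\operatorname{err}(\Omega,\Omega_0)=\min\{\epsilon\ge0:\ e^{-\epsilon}\Omega_0\preceq\Omega\preceq e^{\epsilon}\Omega_0\}.
$$
It is invariant under inversion and under rescaling of the variables. It also satisfies
$$
\lambda_{\min}(\Omega_0)(1-e^{-\operatorname{err}})\le\|\Omega-\Omega_0\|_2\le\lambda_{\max}(\Omega_0)(e^{\operatorname{err}}-1).
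$$
For small errors and a truth with eigenvalues bounded away from zero and infinity, it is thus equivalent to the spectral norm. The Kullback–Leibler (KL) divergence is
$$
\mathbb{KL}(\Omega_0\,\|\,\Omega)=\tfrac12\{\operatorname{tr}(\Sigma\Omega)-\log\det(\Sigma\Omega)-d\}.
$$
Our objects of study are
$$
E_q=\inf_{\Omega\in\mathcal P_q}\operatorname{err}(\Omega,\Omega_0),\qquad 
K_q=\inf_{\Omega\in\mathcal P_q}\mathbb{KL}(\Omega_0\,\|\,\Omega),\qquad 
q(\epsilon)=\min\{q:E_q\le\epsilon\}.
$$
Both $E_q$ and $K_q$ are nonincreasing in $q$.

For a set $S$ of variables and $x\in S$, put $s_x(S)=\sum_{y\in S\setminus\{x\}}|R_{xy}|$. Let $\bar s(S)$ and $s^*(S)$ be the average and the maximum of $s_x(S)$ over $x\in S$. Define
$$
\bar s_k=\min_{|S|=k}\bar s(S),\qquad \alpha(t)=\max\{|S|:s^*(S)\le t\}.
$$
Thus $\alpha(t)$ is the size of the largest collection in which each variable has total absolute correlation at most $t$ with the others. Finally, $\kappa(\cdot)$ denotes the spectral condition number.

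### 2.1 Saving Factors by Selecting Variables

Choose $k$ variables and treat them as mutually independent. Keep the exact conditional law of the other $q$ variables given these. The resulting precision matrix is a limit of matrices in $\mathcal P_q$. This Schur complement construction gives the following bounds.

**Proposition 1.** *For every $\Omega_0$ and every set $S$ of $k$ variables,*
$$
E_q\le\tfrac12\log\kappa(R_{SS}),\qquad K_q\le-\tfrac12\log\det R_{SS}.
$$

The construction uses only a small part of the freedom in (1). We next show that the remaining freedom buys little for positively correlated data.

### 2.2 A Matching Lower Bound

**Assumptions on the Data Generating Process:** Let $\nu$ be the minimum of $\|(JRJ)^-\|_2$ over diagonal matrices $J$ with entries $\pm1$, where $X^-$ has entries $\max(-X_{xy},0)$. Our main condition is that $\nu=0$.

**(C1)** After changing the signs of some variables, all entries of $R$ are nonnegative.

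**Theorem 1.** *For every $\Omega_0$ and every $1\le k\le d$,*
$$
E_q\ \ge\ \frac12\log\frac{1+\bar s_k/2}{1+2\nu}. \tag{2}
$$
*Under (C1), for every $\epsilon>0$ and $\beta\in(0,1)$,*
$$
\alpha(\tanh\epsilon)\ \le\ d-q(\epsilon)\ \le\ \frac1{1-\beta}\,\alpha\!\left(\frac{2(e^{2\epsilon}-1)}{\beta}\right). \tag{3}
$$
*In particular, $\alpha(\tanh\epsilon)\le d-q(\epsilon)\le2\alpha(9\epsilon)$ for $\epsilon\le0.1$.*

Under (C1), factors are saved only to the extent that the data contain nearly independent variables. Connectivity limits the number of such variables, however sparse the graph is.

**Corollary 1.** *Suppose that, after sign changes, all partial correlations are nonnegative. Suppose also that the edges with partial correlation at least $\rho\in(0,1)$ connect all $d$ variables. Then, for $k\ge2$,*
$$
E_q\ge\tfrac12\log\left(1+\tfrac12\rho^{2d/k}\right).
$$
*Consequently, for $\epsilon\le0.1$,*
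$$
d-q(\epsilon)\le\max\left\{1,\ \frac{2d\log(1/\rho)}{\log\{1/(5\epsilon)\}}\right\}.
$$

For fixed $\rho$ and growing $d$, vanishing error therefore requires $q/d\to1$.

**Remark 1.** Exchanging the roles of $\Sigma$ and $\Omega_0$ turns Theorem 1 into a statement about ordinary factor analysis, with $R$ replaced by the standardized precision matrix. In that form it is a quantitative counterpart of Reiersøl's theorem, by which a covariance matrix with an entrywise positive inverse needs $d-1$ factors.

### 2.3 Lattice Models

Fix $m\ge1$ and a norm $\|\cdot\|$ on $\mathbb R^m$. Index the variables by $V=\{0,\dots,M-1\}^m$, so that $d=M^m$. Let $\operatorname{dist}(x,y)$ be either $\|x-y\|$ (the box) or $\min_{z\in\mathbb Z^m}\|x-y+Mz\|$ (the torus). We consider a sequence of models indexed by $M$.

**(C2)** All correlations are positive. There is a nondecreasing function $\psi$, independent of $M$ and with $\psi(t)/t\to0$ as $t\to\infty$, such that for all $x,y\in V$,
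$$
|\log R_{xy}+\operatorname{dist}(x,y)|\le\psi\{\operatorname{dist}(x,y)\}.
$$

Let $p(T)$ be the largest number of points in $[0,T]^m$ with pairwise $\|\cdot\|$-distances at least one. The packing constant of the norm is
$$
\gamma=\lim_{T\to\infty}p(T)/T^m\in(0,\infty).
$$
The limit exists because $p$ is nondecreasing and $p(jT)\le j^mp(T)$ for positive integers $j$. Equivalently, $\gamma$ is the optimal density of a packing by translates of the ball of radius $1/2$, divided by the volume of that ball (Rogers, 1964).

**Theorem 2.** *Assume (C2). Let $k\to\infty$ and $k/d\to0$, and put $\ell=(\gamma d/k)^{1/m}$. Then*
$$
E_q=e^{-\{1+o(1)\}\ell},\qquad K_q=k\,e^{-\{2+o(1)\}\ell}.
$$

To leading order, $\ell$ is the largest separation that $k$ sites can achieve. The best fit, over all loadings and diagonals, has the same error exponent as selecting the sites of an optimal packing.

### 2.4 Posterior Concentration

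Let the dimension and the truth depend on the sample size $n$.

**Corollary 2.** *Assume (C2). Let $\epsilon_n\to0$ with $\log(1/\epsilon_n)=o(M)$, and put*
$$
k_n^*=\frac{\gamma d}{\log^m(1/\epsilon_n)}.
$$
*Then $d-q(\epsilon_n)=\{1+o(1)\}k_n^*$. Moreover, for each fixed $\beta\in(0,1)$:*

*(i) Suppose $d-q_n\ge(1+\beta)k_n^*$, and fix $c>(1+\beta)^{-1/m}$. For all large $n$, every prior on $\mathcal P_{q_n}$ and every data set,*
$$
\Pi_n\{\operatorname{err}(\Omega,\Omega_0)\le\epsilon_n^{\,c}\mid y_{1:n}\}=0.
$$

*(ii) Suppose $d-q_n\le(1-\beta)k_n^*$. Every positive definite estimator $\widehat\Omega$ can be converted into an estimator $\widetilde\Omega\in\mathcal P_{q_n}$ with*
$$
\operatorname{err}(\widetilde\Omega,\Omega_0)\le2\operatorname{err}(\widehat\Omega,\Omega_0)+o(\epsilon_n).
$$

In (i) one may take $c<1$, so the rate $\epsilon_n$ is missed by a power.

**Remark 2.** The contraction theorem of Chandra et al. (2021) uses $q_n=o(n)$. When $d\ge n$, this gives $q_n=o(d)$. Corollary 1 then bounds the error of every posterior draw away from zero, for every truth that satisfies its assumptions with a fixed $\rho$. The low-rank assumption in their theorem therefore cannot be replaced by sparsity of the graph, even for a path. No other choice of shrinkage prior changes this.

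## 3 Examples

**Autoregression of Order One:** Let $R_{xy}=\rho^{|x-y|}$ with $0<\rho<1$, so that the graph is a path. For $k\ge2$, put $L=(d-1)/(k-1)$. Then
$$
\frac12\log\left(1+\frac{\rho^L}2\right)\le E_q\le\log\frac{1+\rho^{\lfloor L\rfloor}}{1-\rho^{\lfloor L\rfloor}}. \tag{4}
$$
For fixed $\rho$, the best error is of order $\rho^L$, uniformly in $d$ and $k$. With $d=1000$ and $\rho=1/2$, (4) gives $784\le q(0.01)\le875$.

**Conditional Autoregressions:** Let $a:\mathbb Z^m\to[0,\infty)$ be even and finitely supported. Assume $a(0)=0$, $\sum_za(z)<1$, and $a(e_i)>0$ for each coordinate vector $e_i$. On the torus, set
$$
\Omega_0=I-A,\qquad A_{xy}=\sum_{z\in\mathbb Z^m}a(x-y+Mz).
$$
This is the attractive conditional autoregression (Besag, 1974). Its degree and condition number are bounded in $M$.

**Proposition 2.** *This model satisfies (C2) with*
$$
\|x\|=\max\Big\{\theta^{\mathrm T}x:\ \sum_za(z)e^{\theta^{\mathrm T}z}\le1\Big\}. \tag{5}
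$$
*Furthermore, there is a constant $c>0$, depending only on $a$ and $m$, such that for $k\ge2$ every $\Omega\in\mathcal P_q$ with $\Delta=\delta^2I$ satisfies*
$$
\operatorname{err}(\Omega,\Omega_0)\ge c\,(k/d)^{2/m}.
$$

Chandra et al. (2021) use a common diagonal to simplify their theory. Here that restriction raises the best error from $\exp[-\{1+o(1)\}(\gamma d/k)^{1/m}]$ to at least a power of $k/d$. The construction in Proposition 1 attains the optimal exponent with two distinct values of $\delta_j^2$, one on the packing and one off it.

**Isotropic Correlations:** Let $R_{xy}=\exp(-|x-y|/\xi)$ on the box, where $|\cdot|$ is the Euclidean norm. Then (C2) holds with $\psi=0$. The optimal packings in dimensions two and three (Rogers, 1964; Hales, 2005) give, in the regime of Corollary 2,
$$
d-q(\epsilon)\sim\frac{2}{\sqrt3}\,\frac{d}{\{\xi\log(1/\epsilon)\}^2}\quad(m=2),\qquad 
d-q(\epsilon)\sim\sqrt2\,\frac{d}{\{\xi\log(1/\epsilon)\}^3}\quad(m=3).
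$$
Since Corollary 2 identifies the constant exactly, the second formula is equivalent to the Kepler packing theorem.

**Necessity of a Sign Condition:** For $\Omega_0=I+\mathbf 1\mathbf 1^{\mathrm T}$, all correlations equal $-1/d$. Here $E_1=0$ although $\bar s_{d-1}=(d-2)/d$, so $\nu$ cannot be omitted from (2).

For a sparse example, let $d=2q+1$, let $\Lambda$ have columns $e_{2j-1}+e_{2j}+e_{2j+1}$ for $j=1,\dots,q$, and let $\Omega_0=I+\Lambda\Lambda^{\mathrm T}$. The graph is a connected chain of triangles, and every edge has partial correlation in $[-1/2,-1/3]$. Yet $(d-1)/2$ factors represent it exactly. Corollary 1 thus fails if only the magnitudes of the partial correlations are constrained.

## 4 Discussion

For nonnegatively correlated data, the approximation power of precision factors is governed by the largest nearly independent set of variables. On a lattice with positive, exponentially decaying correlations, this gives an exact constant. The chain of triangles shows that other sign patterns can be compressed much further.

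The lower bounds concern individual matrices in $\mathcal P_q$, such as posterior draws, posterior modes and maximum likelihood fits. They do not cover the posterior mean, since an average of $q$-factor matrices can need more than $q$ factors. Nor do they concern entrywise error or a graph obtained by thresholding. The upper bounds describe the model class; we do not claim that the Dirichlet–Laplace posterior attains them.

Two questions remain open here. One is to find the analogue of $\alpha(t)$ for general sign patterns. The other is to characterize the KL error beyond lattice models.

## Supplementary Materials

The supplement, appended after the references, proves all the results above.

---

# Supplementary Materials

## S.1 Proofs of the General Results

**Notations:** We write $|B|$ for the entrywise absolute value of a matrix $B$, and $\oplus$ for a block diagonal sum. Put $\varphi(t)=t-1-\log t$ and $\varphi_+(t)=\varphi\{\max(t,1)\}$. The function $\varphi_+$ is nonnegative, nondecreasing and convex. For $|u|\le1/2$,
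$$
u^2/3\le\varphi(1+u)\le u^2.
$$
Also, $2\mathbb{KL}(\Omega_0\|\Omega)$ is the sum of $\varphi$ over the eigenvalues of $\Sigma\Omega$.

**Proof of Theorem 1.** Fix $\Omega=\Lambda\Lambda^{\mathrm T}+\Delta\in\mathcal P_q$. Let $B=\Delta^{1/2}\Sigma\Delta^{1/2}$, with eigenvalues $\mu_1\ge\dots\ge\mu_d$. The correlation matrix of $B$ is $R$.

Let $J$ attain $\nu$, and put $D=\operatorname{diag}(B)$, so that $D\preceq\mu_1I$. Then
$$
|B|=JBJ+2D^{1/2}(JRJ)^-D^{1/2},
$$
and hence $\big\||B|\big\|_2\le(1+2\nu)\mu_1$. Lemma 2 and Lemma 1(i) below give
$$
1+\frac{\bar s_k}2\le\frac{\big\||B|\big\|_2}{\mu_k}\le(1+2\nu)\frac{\mu_1}{\mu_k}\le(1+2\nu)\,e^{2\operatorname{err}(\Omega,\Omega_0)}.
$$
Taking the infimum over $\Omega$ proves (2).

If $s^*(S)\le t<1$, the eigenvalues of $R_{SS}$ lie in $[1-t,1+t]$. Proposition 1 then gives $E_{d-|S|}\le\operatorname{artanh}t$. Taking $t=\tanh\epsilon$ proves the left inequality in (3).

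For the right inequality, let $k=d-q(\epsilon)$ and $u=2(e^{2\epsilon}-1)$. By (2) with $\nu=0$, some set $S$ of size $k$ has $\bar s(S)\le u$. At most $\beta k$ of its elements have $s_x(S)>u/\beta$. Deleting them leaves a set $S'$ with $|S'|\ge(1-\beta)k$ and $s^*(S')\le u/\beta$.

The last assertion follows on taking $\beta=1/2$, since $4(e^{2\epsilon}-1)\le9\epsilon$ for $\epsilon\le0.1$. ∎

**Lemma 1.** *Let $\Omega=\Lambda\Lambda^{\mathrm T}+\Delta\in\mathcal P_q$, and let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $B=\Delta^{1/2}\Sigma\Delta^{1/2}$. Then*

*(i) $\mu_1/\mu_k\le e^{2\operatorname{err}(\Omega,\Omega_0)}$;*

*(ii) $2\mathbb{KL}(\Omega_0\|\Omega)\ge\max\big\{\sum_{i\le k}\varphi(\mu_i),\ \sum_{i\le d}\varphi_+(\mu_i)\big\}$.*

*Proof.* Put $H=\Delta^{1/2}\Omega^{-1}\Delta^{1/2}$. Its inverse is $I$ plus a positive semidefinite matrix of rank at most $q$. Its eigenvalues $h_1\ge\dots\ge h_d>0$ therefore satisfy $h_1=\dots=h_k=1$.

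With $\epsilon=\operatorname{err}(\Omega,\Omega_0)$, we have $e^{-\epsilon}H\preceq B\preceq e^{\epsilon}H$. Thus $\mu_1\le e^\epsilon$ and $\mu_k\ge e^{-\epsilon}$, which proves (i).

The matrix $\Sigma\Omega$ is similar to $BH^{-1}$. The trace of a product of symmetric matrices is at least the sum of the products of their oppositely ordered eigenvalues. Hence $\operatorname{tr}(BH^{-1})\ge\sum_i\mu_i/h_i$, and
$$
2\mathbb{KL}(\Omega_0\|\Omega)\ge\sum_{i\le d}\varphi(\mu_i/h_i).
$$
The first $k$ terms equal $\varphi(\mu_i)$. Since $h_i\le1$, every term is at least $\varphi_+(\mu_i)$. This proves (ii). ∎

**Lemma 2** (selection inequality). *Let $B$ be positive definite, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and correlation matrix $R$. For each $k$ not exceeding its order, there is a set $S$ of $k$ indices with*
$$
\frac1k\sum_{\substack{x,y\in S\\x\ne y}}|R_{xy}|\le2\left(\frac{\big\||B|\big\|_2}{\mu_k}-1\right).
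$$

*Proof.* Let the columns of $U$ be orthonormal eigenvectors for $\mu_1,\dots,\mu_k$. Put $P=UU^{\mathrm T}$ and $f_x=P_{xx}^{1/2}$. Then
$$
\sum_xf_x^2=k,\qquad |P_{xy}|\le f_xf_y,\qquad f_x^2\le B_{xx}/\mu_k, \tag{S.1}
$$
where the last inequality follows from $B\succeq\mu_kP$.

Draw a set $S$ of size $k$ with probability $\det(U_S)^2$, where $U_S$ consists of the rows of $U$ indexed by $S$. These probabilities sum to one by the Cauchy–Binet formula. This is the determinantal measure with kernel $P$ (Lyons, 2003), so for $x\ne y$,
$$
\Pr(x,y\in S)=f_x^2f_y^2-P_{xy}^2.
$$
Choose $\sigma_{xy}\in\{\pm1\}$ with $B_{xy}=\sigma_{xy}|B_{xy}|$. By (S.1),
$$
\Pr(x,y\in S)=(f_xf_y+\sigma_{xy}P_{xy})(f_xf_y-\sigma_{xy}P_{xy})\le2f_xf_y(f_xf_y-\sigma_{xy}P_{xy}),
$$
and the last factor is nonnegative. Also by (S.1), $|R_{xy}|f_xf_y\le|B_{xy}|/\mu_k$. Therefore
$$
|R_{xy}|\Pr(x,y\in S)\le\frac2{\mu_k}\left(|B_{xy}|f_xf_y-B_{xy}P_{xy}\right).
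$$
The right side vanishes when $x=y$. Summing over all pairs gives
$$
\mathbb E\sum_{\substack{x,y\in S\\x\ne y}}|R_{xy}|
\le\frac2{\mu_k}\left\{f^{\mathrm T}|B|f-\operatorname{tr}(BP)\right\}
\le\frac{2k}{\mu_k}\left(\big\||B|\big\|_2-\mu_k\right).
$$
Some realization of $S$ is no larger than this expectation. ∎

**Proof of Proposition 1.** Order the variables as $(S,T)$, where $T$ is the complement of $S$. Write $\Omega_{TT}$ and $\Omega_{TS}$ for blocks of $\Omega_0$. The Schur complement identity reads
$$
\Omega_0=F^{\mathrm T}(\Sigma_{SS}^{-1}\oplus\Omega_{TT})F,\qquad 
F=\begin{pmatrix}I&0\\ \Omega_{TT}^{-1}\Omega_{TS}&I\end{pmatrix}.
$$
For $c>0$ and $D=\operatorname{diag}(\Sigma_{SS})$, define
$$
\Omega_c=F^{\mathrm T}(cD^{-1}\oplus\Omega_{TT})F=(cD^{-1}\oplus0)+F^{\mathrm T}(0\oplus\Omega_{TT})F.
$$
The last term is positive semidefinite of rank $q$. Hence $\Omega_c+tI\in\mathcal P_q$ for every $t>0$. Since $\Omega_c$ is positive definite, both losses are continuous as $t\downarrow0$.

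The eigenvalues of $\Sigma\Omega_c$ are those of $cR_{SS}$, together with $q$ ones. Taking $c=\{\lambda_{\max}(R_{SS})\lambda_{\min}(R_{SS})\}^{-1/2}$ gives the first bound. Taking $c=1$ and using $\operatorname{tr}R_{SS}=k$ gives the second. ∎

**Proof of Corollary 1.** After rescaling and sign changes, $\Omega_0=I-A$, where $A$ has zero diagonal and the partial correlations off the diagonal. As $A$ is nonnegative and $\Omega_0$ is positive definite, the spectral radius of $A$ is below one. So $\Sigma=\sum_{j\ge0}A^j$ is nonnegative, and (C1) holds.

From $\Sigma=I+A\Sigma$ we get $\Sigma_{xy}\ge A_{xx'}\Sigma_{x'y}$. Suppose that $x$ and $y$ are joined by a path of $j$ edges, each of strength at least $\rho$. Iterating in either direction gives $\Sigma_{xy}\ge\rho^j\max(\Sigma_{xx},\Sigma_{yy})$. Hence $R_{xy}\ge\rho^j$.

Take a spanning tree of such edges and a closed walk that traverses each of its edges twice. Order any set $S$ of size $k\ge2$ by first visit. Its $k$ cyclically consecutive ordered pairs are distinct. They are joined by paths whose lengths $j_1,\dots,j_k$ sum to at most $2d$. By convexity,
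$$
\bar s(S)\ge\frac1k\sum_i\rho^{j_i}\ge\rho^{2d/k}.
$$
Now apply (2). For the second assertion, $E_q\le\epsilon\le0.1$ and $k\ge2$ imply $\rho^{2d/k}\le2(e^{2\epsilon}-1)\le5\epsilon$. ∎

## S.2 Proofs for Lattice Models

In the setting of Theorem 2, both $\ell$ and $M/\ell=(k/\gamma)^{1/m}$ tend to infinity. Fix $C_0$ with $\|u\|_\infty\le C_0\|u\|$ for all $u$, and put
$$
\tau(t)=\max_{x\in V}\sum_{y:\,\operatorname{dist}(x,y)\ge t}R_{xy}.
$$

**Proof of Theorem 2.**

*Upper bounds.* By Lemma 3(i) and (ii) below, there is a set $S$ of size $k$ with $t:=s^*(S)\le e^{-\{1-o(1)\}\ell}$. The eigenvalues $\lambda_i$ of $R_{SS}$ lie in $[1-t,1+t]$ and sum to $k$. Proposition 1 gives, for large $\ell$,
$$
E_q\le\operatorname{artanh}t,\qquad K_q\le\tfrac12\sum_i\varphi(\lambda_i)\le kt^2/2.
$$

*Spectral lower bound.* Combine (2), where $\nu=0$, with Lemma 3(iii).

*KL lower bound.* A small divergence permits a few outlying eigenvalues, so Lemma 2 does not apply directly. We remove the outliers by deleting $o(k)$ sites. Deletion followed by interlacing is also the strategy of Jiang et al. (2021).

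Fix $\beta\in(0,1/2)$ and put $\eta=e^{-(1+\beta)\ell}$. Suppose that, along a subsequence, some $\Omega\in\mathcal P_q$ satisfies
$$
2\mathbb{KL}(\Omega_0\|\Omega)\le k\eta^2e^{-\beta\ell}. \tag{S.2}
$$
Let $B$ and $\mu_i$ be as in Lemma 1. By Lemma 1(ii), at most $3ke^{-\beta\ell}$ of $\mu_1,\dots,\mu_k$ are below $1-\eta$.

Put $w=\lceil2C_0\ell\rceil$ and $W=\lceil\ell^{m+2}\rceil$. If $M<W$, take $V$ as a single block. Otherwise, split $\{0,\dots,M-1\}$ into intervals with lengths in $[W,2W)$ and discard the last $w$ points of each. Take the $m$-fold products of the shortened intervals as blocks.

In either case, every block has at most $(2W)^m$ sites. Distinct blocks are at distance at least $2\ell$, both in the box and on the torus. The number of discarded sites is at most
$$
dmw/W=O(d\ell^{-m-1})=o(k).
$$

Call a block $Q$ bad if $\lambda_{\max}(B_{QQ})>1+\eta$. For each bad block, let $v_Q$ be a unit top eigenvector of $B_{QQ}$, extended by zero. These vectors are orthonormal. Jensen's inequality and Lemma 1(ii) give
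$$
\sum_{Q\text{ bad}}\varphi_+(v_Q^{\mathrm T}Bv_Q)\le\sum_{Q\text{ bad}}v_Q^{\mathrm T}\varphi_+(B)v_Q\le\operatorname{tr}\varphi_+(B)\le k\eta^2e^{-\beta\ell}.
$$
Each term on the left is at least $\eta^2/3$. The bad blocks therefore contain at most $3ke^{-\beta\ell}(2W)^m=o(k)$ sites.

Let $V'$ be the union of the other blocks, and put $B'=B_{V'V'}$. We have deleted $o(k)$ sites in all. By Cauchy interlacing, $B'$ has at least $k'$ eigenvalues of size at least $1-\eta$, for some $k'=\{1-o(1)\}k$.

The block diagonal part of $B'$ has norm at most $1+\eta$. In particular, $B_{xx}\le1+\eta$ on $V'$. The rest of $B'$ is symmetric and nonnegative, with row sums at most $(1+\eta)\tau(2\ell)$. By Lemma 3(i), this is at most $\eta$ for large $\ell$. Hence $\|B'\|_2\le1+2\eta$.

Since $|B'|=B'$, Lemma 2 gives a set $S\subseteq V'$ of size $k'$ with
$$
\bar s(S)\le2\left(\frac{1+2\eta}{1-\eta}-1\right)\le12e^{-(1+\beta)\ell}.
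$$
This contradicts Lemma 3(iii). So (S.2) fails for every $\Omega\in\mathcal P_q$ once $\ell$ is large, and $2K_q\ge ke^{-(2+3\beta)\ell}$. Let $\beta\downarrow0$. ∎

**Lemma 3.** *Under the assumptions of Theorem 2:*

*(i) $\tau(t)\le e^{-\{1-o(1)\}t}$ as $t\to\infty$, uniformly in $M$;*

*(ii) some set of $k$ sites has all pairwise distances at least $\{1-o(1)\}\ell$;*

*(iii) if $k'=\{1-o(1)\}k$, then $\bar s_{k'}\ge e^{-\{1+o(1)\}\ell}$.*

*Proof.* (i) For $u\ge0$, at most $C(u+1)^m$ sites have distance in $[u,u+1)$ from a given site. Each has correlation at most $e^{-u+\psi(u+1)}$ with it. For fixed $\beta\in(0,1)$ and large $u$, the product of these two bounds is at most $e^{-(1-\beta)u}$. Sum over $u=t,t+1,\dots$, and let $\beta\downarrow0$.

(ii) Fix $\beta\in(0,1)$. The cube $[0,M-C_0\ell]^m$ contains
$$
p\left(\frac{M-C_0\ell}{(1-\beta)\ell}\right)=\{1+o(1)\}\frac{k}{(1-\beta)^m}
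$$
points with pairwise distances at least $(1-\beta)\ell$. Eventually this number exceeds $k$.

Keep $k$ of the points and round their coordinates down. Distances change by $O(1)$. For two rounded points $x,y$ and $z\ne0$, we have $\|x-y+Mz\|_\infty\ge C_0\ell$. The separation therefore holds on the torus too. Let $\beta$ tend to zero slowly.

(iii) Fix $\beta>0$ and a set $S$ of size $k'$. Let $S_0$ be a maximal subset of $S$ with pairwise distances at least $(1+\beta)\ell$. Since $\operatorname{dist}(x,y)\le\|x-y\|$,
$$
|S_0|\le p\left(\frac M{(1+\beta)\ell}\right)=\{1+o(1)\}\frac{k}{(1+\beta)^m}.
$$
So, for large $k$, a fraction at least $c_\beta>0$ of $S$ lies outside $S_0$. By maximality, each such site is within distance $(1+\beta)\ell$ of a site of $S_0$. By (C2),
$$
\bar s(S)\ge c_\beta\exp[-(1+\beta)\ell-\psi\{(1+\beta)\ell\}].
$$
This bound is uniform in $S$, and $\beta$ is arbitrary. ∎

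**Proof of Corollary 2.** The assumptions give $k_n^*\to\infty$ and $k_n^*/d\to0$. For fixed $b>0$ and $k=\{b+o(1)\}k_n^*$, Theorem 2 yields
$$
E_{d-k}=\epsilon_n^{\,b^{-1/m}+o(1)}.
$$
Take $b=1\pm\beta$ and use monotonicity in $q$. This proves the formula for $q(\epsilon_n)$. In case (i), it also shows that $E_{q_n}>\epsilon_n^c$ eventually, so the event in question contains no point of $\mathcal P_{q_n}$.

In case (ii), $E_{q_n}=o(\epsilon_n)$. Enumerate a countable dense subset of $\mathcal P_{q_n}$. Let $\widetilde\Omega$ be its first element whose distance from $\widehat\Omega$ is within $\epsilon_n^2$ of the infimum. The triangle inequality gives
$$
\operatorname{err}(\widetilde\Omega,\Omega_0)\le2\operatorname{err}(\widehat\Omega,\Omega_0)+E_{q_n}+\epsilon_n^2. \qquad ∎
$$

## S.3 Proofs for the Examples

**Proof of (4).** The $k-1$ gaps between consecutive elements of any set $S$ of size $k$ sum to at most $d-1$. By convexity,
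$$
\bar s(S)\ge\frac{2(k-1)}k\rho^L\ge\rho^L,
$$
and (2) gives the lower bound.

For the upper bound, choose sites with spacing $\lfloor L\rfloor$, and put $r=\rho^{\lfloor L\rfloor}$. Then $R_{SS}$ is a Toeplitz matrix with symbol $(1-r^2)/(1-2r\cos\theta+r^2)$. Its eigenvalues lie between $(1-r)/(1+r)$ and $(1+r)/(1-r)$. Apply Proposition 1. ∎

**Proof of Proposition 2.** The existence of a decay norm is classical; see, e.g., Zerner (1998). We include the argument.

Let $\bar a=\sum_za(z)$. Consider a random walk on $\mathbb Z^m$ from the origin that steps by $z$ with probability $a(z)$ and dies with probability $1-\bar a$. Its expected number of visits to $x$ is $G(x)=\sum_{j\ge0}a^{*j}(x)$, and its probability of reaching $x$ is $G(x)/G(0)$.

Put $h=-\log\{G/G(0)\}$. This function is even, and it is subadditive by the strong Markov property. It satisfies
$$
c\|x\|_\infty\le h(x)\le C\|x\|_\infty.
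$$
The lower bound holds because steps are bounded and each is survived with probability $\bar a<1$. The upper bound holds because coordinate steps have positive probability.

By Fekete's lemma, $\|x\|:=\lim_{t\to\infty}h(tx)/t$ exists on $\mathbb Z^m$ and is at most $h(x)$. It is homogeneous, subadditive and comparable to $\|x\|_\infty$. It therefore extends to a norm on $\mathbb R^m$.

Fix a positive integer $j$. For large $x$, put $t=\lfloor\|x\|_\infty/j\rfloor$ and write $x=tz+u$, with $z\in\mathbb Z^m$ and $\|u\|_\infty\le t$. Then $\|z\|_\infty\le2j+1$, so $z$ ranges over a finite set. Hence
$$
h(x)\le h(tz)+Ct\le\|x\|+2Ct+o(t).
$$
As $j$ is arbitrary,
$$
G(x)=e^{-\|x\|+o(\|x\|)}. \tag{S.3}
$$

We have $\sum_xG(x)e^{\theta^{\mathrm T}x}=\sum_{j\ge0}\{\sum_za(z)e^{\theta^{\mathrm T}z}\}^j$. This is finite exactly when $\sum_za(z)e^{\theta^{\mathrm T}z}<1$. By (S.3), it is finite in the interior of the dual unit ball and infinite outside that ball. The function $\theta\mapsto\sum_za(z)e^{\theta^{\mathrm T}z}$ is convex and is below one at the origin. Taking closures identifies the dual unit ball and proves (5).

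On the torus, $\Sigma_{xy}=\sum_zG(x-y+Mz)$. The diagonal entries lie in $[1,(1-\bar a)^{-1}]$. With $t=\operatorname{dist}(x,y)$, (S.3) gives
$$
e^{-t-o(t)}\le\Sigma_{xy}\le\sum_{u\in\mathbb Z^m:\,\|u\|\ge t}G(u)\le e^{-t+o(t)}.
$$
The error terms do not depend on $M$, so (C2) holds.

Finally, the eigenvalues of $\Omega_0$ are $1-\sum_za(z)\cos(\theta^{\mathrm T}z)$, for $\theta\in(2\pi/M)\mathbb Z^m\cap(-\pi,\pi]^m$. The smallest is $1-\bar a$. Since $a(e_i)>0$, the eigenvalue at $\theta$ is at least $1-\bar a+c\|\theta\|_\infty^2$.

For an integer $j\ge1$, at most $(3j)^m$ frequencies have $\|\theta\|_\infty\le2\pi j/M$. So among any $k\ge2$ frequencies, one has $\|\theta\|_\infty\ge2\pi k^{1/m}/(3M)$.

When $\Delta=\delta^2I$, the matrix in Lemma 1 is $B=\delta^2\Sigma$. It follows that $\mu_1/\mu_k\ge1+c'(k/d)^{2/m}$ for a constant $c'>0$. Lemma 1(i) completes the proof. ∎
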